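# A Semistrong Condition for Semialgebraic Constraints and the Number of Local Minima of the Perturbed Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Into how many local minima can a solution split when the data change slightly? For the minimization of $f(x)$ subject to $G(x)\in D$, with $f,G$ of class $C^2$ and $D$ closed and semialgebraic, there are only two possibilities near a given feasible point. Either arbitrarily $C^2$-small perturbations of $(f,G)$ produce infinitely many local minima, or all small perturbations produce at most $N$, where $N$ depends only on $D$ and on the number of variables. A semistrong second-order condition decides between the two cases. Neither convexity nor a constraint qualification is needed. At nondegenerate stationary points of semidefinite programs, the condition is made explicit in terms of ranks. If, moreover, the standard second-order sufficiency condition holds and strict complementarity fails in at most one block, then finiteness for all small perturbations forces uniqueness.

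**Key Words.** Nonconvex optimization, perturbation of local minima, second-order conditions, semialgebraic sets, semidefinite programming.

## 1. Introduction

Let $D$ be a closed subset of $R^m$. With each $C^2$-mapping $F=(f,G)$ from $R^n$ to $R\times R^m$, we associate the program

$$\min f(x),\qquad \text{s.t. } G(x)\in D. \tag{1}$$

Except in Example 5.4, $D$ is semialgebraic, i.e., defined by a finite Boolean combination of polynomial inequalities. This covers nonlinear and semidefinite programs, as well as complementarity, cardinality, and rank constraints. The mapping $F$ need not be semialgebraic.

We fix $F^0=(f^0,G^0)$ and a point $x^0$ with $G^0(x^0)\in D$. Let $\|F\|_{k,\rho}$ be the largest norm of a derivative of $F$ of order $0,\dots,k$ on the ball $|x-x^0|\le\rho$. For $\rho,\epsilon>0$, put

$$\mathcal U(\rho,\epsilon)=\{F;\ \|F-F^0\|_{2,\rho}<\epsilon\},$$

$$X_\rho(F)=\{x;\ x \text{ is a local solution of (1)},\ |x-x^0|<\rho\}.$$

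The case of a unique stable solution has been studied extensively. For nondegenerate nonlinear and semidefinite programs, it is governed by the strong second-order sufficiency condition (Refs. 1 and 2; see also Ref. 3). For general problems, it is the subject of the theory of tilt and full stability (Refs. 4 and 5). Much less is known when the solution splits.

Bonnans (Ref. 6) studied this situation for nonlinear programs. He considered the cones obtained from the linearized active constraints when each inequality with a zero multiplier is kept, dropped, or turned into an equality, the other constraints being treated as equalities. His semistrong condition requires the Hessian of the Lagrangian to be positive, off the origin, on each of these cones on which it is nonnegative. He obtained the following result.

**Theorem 1.1.** Let $x^0$ be a local solution of a nonlinear program, with linearly independent active gradients, at which this condition holds. Consider a continuous one-parameter perturbation of the data whose gradients are $C^1$ jointly in $x$ and the parameter. For small values of the parameter, the local solutions near $x^0$ form a finite nonempty set and lie on finitely many $C^1$-curves.

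The proof enumerates the active sets and applies the implicit function theorem to each. It therefore depends on polyhedrality and on linear independence. For nonpolyhedral problems, finiteness is known for almost all linear perturbations of semialgebraic data (Ref. 7, Corollary 4.3; see Ref. 8 for the convex case).

**Theorem 1.2.** Let $\varphi$ be a proper, lower semicontinuous, semialgebraic function on $R^n$. For almost all $v$, the number of critical points of $x\mapsto\varphi(x)-v\cdot x$ is at most some integer independent of $v$, and quadratic growth holds at each local minimum.

Our aim is a necessary and sufficient condition for finiteness under *all* small perturbations of the objective and of the constraints.

A *jet* is a triple $j=(z,J,B)$. Here $z\in D$, $J$ is a linear mapping from $R^n$ to $R\times R^m$, always written $Jd=(a\cdot d,Ad)$, and $B=(B_0,B_1)$ is a symmetric bilinear mapping with values in $R\times R^m$. The distance between two triples is the largest of the distances between their components. The jet of $F$ at a feasible point is $jF(x)=(G(x),F'(x),F''(x))$, and $j^0=jF^0(x^0)$. With $\hat D=(-\infty,0]\times D$, put

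$$\kappa(j)=\liminf_{h\to0}\ |h|^{-2}\operatorname{dist}\big((0,z)+Jh+\tfrac12B(h,h),\ \hat D\big)\in[0,\infty]. \tag{2}$$

By Taylor's formula, $\kappa(jF(x))>0$ implies that $x$ is a strict local solution with quadratic growth. This is the usual second-order sufficiency condition, written without multipliers (compare the essential local minimizers of Ref. 9).

**Definition 1.1.** A jet $(z,J,B)$ is *pseudo-optimal* if $\kappa(z,J,B^k)>0$ for some sequence $B^k\to B$. It is *degenerate* if it is pseudo-optimal and $\kappa(z,J,B)=0$.

**Definition 1.2.** The *semistrong condition* holds at $x^0$ if some neighborhood of $j^0$ contains no degenerate jet.

The terminology is borrowed from Ref. 6, and in the setting of that paper the two conditions coincide (Remark 4.1).

Our main result, Theorem 3.1, states that the semistrong condition holds if and only if $X_\rho(F)$ is finite throughout some $\mathcal U(\rho,\epsilon)$. In that case, for small $\rho$ and $\epsilon$, its cardinality is at most an integer depending only on $D$ and $n$. We do not compute this integer, and without further hypotheses $X_\rho(F)$ may be empty. The proof shows that the distances from one local solution to the others occupy a bounded number of dyadic scales. The idea of comparing a smooth mapping with its Taylor polynomial, whose nearly critical points form a semialgebraic set, comes from Yomdin (Ref. 10).

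Section 2 constructs perturbations with infinitely many local solutions, and provides approximate multipliers in the absence of a constraint qualification. Section 3 proves the main theorem. Section 4 evaluates the condition for nondegenerate semidefinite programs and describes their branches of solutions. Section 5 gives examples.

## 2. Some Results on Degenerate Jets and on Multipliers

By (2),

$$\kappa(z,J,\tilde B)\le\kappa(z,J,B)+\tfrac12\|\tilde B-B\|. \tag{3}$$

Call a sphere centered at a feasible point $\bar x$ a *barrier* for $F$ if it contains no feasible point $x$ with $f(x)\le f(\bar x)$.

**Proposition 2.1.** (i) Assume that $\kappa(jF(\bar x))=0$ and that $F$ has arbitrarily small barriers centered at $\bar x$. Then arbitrarily $C^2$-small perturbations of $F$ have a sequence of distinct local solutions converging to $\bar x$.

(ii) If the semistrong condition fails, then every $\mathcal U(\rho,\epsilon)$ contains an $F$ for which $X_\rho(F)$ is infinite.

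**Proof.** Let $\chi$ be a smooth function supported in $\{1/2<|h|<2\}$ and equal to 1 on the unit sphere. If the bilinear mappings $Q_k$ tend to zero, $r_1\le1$, and $0<r_{k+1}\le r_k/4$, then the terms of

$$\Psi(h)=\sum_k\chi(h/r_k)\,Q_k(h,h) \tag{4}$$

have disjoint supports. Hence $\Psi$ is $C^2$, it vanishes at 0 with its first two derivatives, and its $C^2$-norm is at most a fixed multiple of $\sup_k\|Q_k\|$.

(i) There are nonzero $h_k\to0$ and vectors $u_k\to0$ with

$$\big(f(\bar x+h_k)-f(\bar x),\ G(\bar x+h_k)\big)+|h_k|^2u_k\in\hat D.$$

Passing to a subsequence, we make $\sup|u_k|$ as small as we wish, and we find barriers with radii $R_k\le1$ such that $R_k>2|h_k|>4R_{k+1}$. Add $\Psi(\cdot-\bar x)$ to $F$, with $r_k=|h_k|$ and $Q_k(h,h)=|h|^2u_k$.

The data are unchanged on these barriers. The shell $R_{k+1}\le|x-\bar x|\le R_k$ now contains a feasible point of value at most $f(\bar x)$. The minimum over the feasible points of the shell is thus attained in its interior, at a local solution.

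(ii) Let $j=(z,J,B)$ be a degenerate jet close to $j^0$, and let $B^k$ be as in Definition 1.1, with $\sup\|B^k-B\|$ small. Adding a small quadratic polynomial to $F^0$, we get $F^1$ with $jF^1(x^0)=j$.

Put $Q_k=(B^k-B)/2$. Then $x^0$ is a strict local solution for $F^1(x)+Q_k(x-x^0,x-x^0)$. We may thus choose a barrier of radius $r_k\le1$ for this mapping, with $r_{k+1}\le r_k/4$. All these spheres are barriers for $F^1+\Psi(\cdot-x^0)$, whose jet at $x^0$ is $j$. Now apply (i). □

Let $M\subset D$ be a smooth embedded submanifold of $R^m$, with tangent space $T_z$ and second fundamental form $II_z$ at $z$. Thus, along a curve in $M$, the normal component of $\ddot z$ is $II_z(\dot z,\dot z)$. Let $\pi$ be the nearest-point projection onto $M$, which is well defined near $z$.

**Definition 2.1.** A vector $\lambda\in T_z^\perp$ is *sharp* if, for some $c>0$ and all $y\in D$ near $z$,

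$$\lambda\cdot(y-\pi(y))\le-c\,|y-\pi(y)|.$$

A *multiplier* of $(z,J)$ is a unit vector $\mu=(\lambda_0,\lambda)$ such that $\lambda_0\ge0$, $\lambda\in T_z^\perp$ is sharp, and $\lambda_0a+A^t\lambda=0$.

Given a jet and a multiplier, we write

$$L=\{d;\ Ad\in T_z\},\qquad H(d,d)=\mu\cdot B(d,d)-\lambda\cdot II_z(Ad,Ad),\quad d\in L. \tag{5}$$

By $H\ge-\theta$ we mean that $H(d,d)\ge-\theta|d|^2$ on $L$. If $\lambda_0>0$, then $a\cdot d=0$ on $L$.

We shall use two upper bounds for $\kappa$. Let $z(s)$ be a $C^2$-curve in $D$ through $z=z(0)$, let $d$ be a unit vector with $Ad=\dot z$, and let $\xi\in R^n$. Then

$$\kappa(z,J,B)\le\tfrac12|B(d,d)+J\xi-(0,\ddot z)|,\quad\text{if } a\cdot d=0, \tag{6a}$$

$$\kappa(z,J,B)\le\tfrac12|B_1(d,d)+A\xi-\ddot z|,\quad\text{if } a\cdot d\ne0. \tag{6b}$$

To see this, take $h=sd+\frac12s^2\xi$ in (2), with $s\,a\cdot d<0$ in the second case.

**Lemma 2.1.** Let $\mu$ be a multiplier of $(z,J)$, and let $j=(z,J,B)$.

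(i) If $H$ is positive definite on $L$, then $\kappa(j)>0$.

(ii) If $\lambda_0>0$ and $AR^n+T_z=R^m$, then $\kappa(j)\le\frac12|H(d,d)|$ for each unit $d\in L$.

(iii) If $\theta>0$, $H\ge-\theta$, and $\kappa(j)\le\theta$, then there is a degenerate jet within distance $2\theta$ of $j$.

**Proof.** (i) If $\kappa(j)=0$, there are nonzero $h_k\to0$ and $(\alpha_k,y_k)\in\hat D$ with

$$(\alpha_k,\,y_k-z)=Jh_k+\tfrac12B(h_k,h_k)+o(|h_k|^2).$$

Write $\pi(y_k)-z=\tau_k+\frac12II_z(\tau_k,\tau_k)+o(|h_k|^2)$, with $\tau_k\in T_z$ and $\tau_k=O(|h_k|)$. Taking the scalar product of the displayed equation with $\mu$ gives

$$\tfrac12\mu\cdot B(h_k,h_k)\le-c|y_k-\pi(y_k)|+\tfrac12\lambda\cdot II_z(\tau_k,\tau_k)+o(|h_k|^2).$$

Consequently, $y_k-\pi(y_k)=O(|h_k|^2)$ and $\tau_k=Ah_k+O(|h_k|^2)$. Any limit point $d$ of $h_k/|h_k|$ belongs to $L$ and satisfies $H(d,d)\le0$, a contradiction.

(ii) The orthogonal complement of $JR^n+(\{0\}\times T_z)$ contains $\mu$. By hypothesis, it contains no nonzero vector whose first component vanishes, so it is spanned by $\mu$. We can therefore find $\xi\in R^n$ and $\tau\in T_z$ with

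$$B(d,d)+J\xi-\big(0,\ II_z(Ad,Ad)+\tau\big)=H(d,d)\,\mu.$$

Apply (6a) to a curve in $M$ with $\dot z=Ad$ and $\ddot z=II_z(Ad,Ad)+\tau$.

(iii) Put $B^+(h,h)=B(h,h)+2\theta|h|^2\mu$. By (i), $\kappa(z,J,B^+)>0$. By (2), there are nonzero $h_k\to0$ and vectors $u_k\to u$, with $|u|\le\theta$, such that

$$(0,z)+Jh_k+\tfrac12B(h_k,h_k)+|h_k|^2u_k\in\hat D.$$

Thus $\kappa(z,J,B^-)=0$ for $B^-(h,h)=B(h,h)+2|h|^2u$. By (3), $\kappa(z,J,\cdot)$ is finite and continuous. Its first zero on the segment from $B^+$ to $B^-$ gives the required jet. □

We use the following standard facts of semialgebraic geometry (Refs. 11 and 12).

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds, and a semialgebraic function on such a manifold is smooth off a subset of lower dimension.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
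- The number of connected components is bounded in a semialgebraic family.

Until the end of Section 3, we fix such a partition of $D$ into *strata*, and $M$ is the stratum containing $z$. Let $\omega(z,\lambda)\in[0,\infty]$ be the infimum of the numbers $\omega\ge0$ such that

$$\lambda\cdot(y-z)\le\omega|y-z|^2,\quad\text{for all } y\in D.$$

The next lemma is a form of generic strict complementarity, in the spirit of Refs. 7 and 8.

**Lemma 2.2.** (i) For any submanifold $M\subset D$, if $\omega$ is bounded near $(z,\lambda)$ in the normal bundle of $M$, then $\lambda$ is sharp.

(ii) The semialgebraic set $\Sigma$ of pairs $(z,\lambda)$ such that $z\in D$, $\omega(z,\lambda)<\infty$, and $\lambda$ is not sharp has dimension less than $m$.

**Proof.** (i) Let $y\in D$ be near $z$, with $e=y-\pi(y)\ne0$, and let $\lambda_y$ be the projection of $\lambda$ onto $T_{\pi(y)}^\perp$. For a small fixed $c>0$, the pair $(\pi(y),\lambda_y+2ce/|e|)$ stays in a neighborhood where $\omega$ is at most some $\omega_0$. Hence $\lambda\cdot e+2c|e|\le\omega_0|e|^2\le c|e|$.

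(ii) If $\omega(z,\lambda)<\infty$, then $\lambda\in T_z^\perp$. So $\Sigma$ lies in the union of the normal bundles of the strata, each of dimension $m$. If $\Sigma$ had dimension $m$, it would contain a nonempty open subset of one of them on which $\omega$ is continuous. This contradicts (i). □

We call a multiplier *regular* if $\lambda_0>0$ and if $A$, followed by the projection onto $T_z^\perp$, has maximal rank. In that case, either $L=\{0\}$ or $AR^n+T_z=R^m$.

**Proposition 2.2.** Let $x$ be a local solution of (1), and let $\theta>0$. There is a pair $(z,J)$ within distance $\theta$ of $(G(x),F'(x))$, with a regular multiplier, such that the form (5) built with $B=F''(x)$ satisfies $H\ge-\theta$.

**Proof.** Put $\tilde f(w)=f(w)+|w-x|^4$, and take a closed ball centered at $x$ on whose feasible part $x$ minimizes $f$. For $K$ large and $|u|,|v|\le1/K$, let $(\xi,z)$ minimize

$$\tilde f(w)+\tfrac K2|G(w)-y|^2-v\cdot w-u\cdot y \tag{7}$$

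over $w$ in this ball and $y\in D$ with $|y-G(x)|\le1$. Comparison with $(x,G(x))$ shows that, as $K\to\infty$, $G(\xi)-z\to0$ and every limit point of $\xi$ is feasible with $\tilde f\le f(x)$. Hence $(\xi,z)\to(x,G(x))$.

Set $A=G'(\xi)$, $q=K(G(\xi)-z)$, and $\nu=q+u$. For large $K$, minimality gives

$$\nabla\tilde f(\xi)+A^tq=v,\qquad \nu\cdot(y-z)\le\tfrac K2|y-z|^2\quad\text{for } y\in D \text{ near } z.$$

In particular, $\omega(z,\nu)<\infty$. Moreover, $(v,u)$ is the image of $(\xi,z,\nu)$ under the $C^1$-mapping

$$(\xi,z,\nu)\mapsto\big(\nabla\tilde f(\xi)+KG'(\xi)^t(G(\xi)-z),\ \nu-K(G(\xi)-z)\big).$$

By Lemma 2.2, the image of $R^n\times\Sigma$ has measure zero in $R^{n+m}$. We choose $(v,u)$ outside this image, so that $\nu$ is sharp.

Put $a=-A^t\nu=\nabla\tilde f(\xi)-v-A^tu$, which tends to $\nabla f(x)$. Then $\mu=(1,\nu)/|(1,\nu)|$ is a multiplier of $(z,J)$. For $d\in L$, differentiate (7) twice along $(\xi+sd,z(s))$, where $z(s)\in M$, $\dot z=Ad$, and $\ddot z=II_z(Ad,Ad)$. This yields

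$$\tilde f''(\xi)(d,d)+(\nu-u)\cdot G''(\xi)(d,d)-\nu\cdot II_z(Ad,Ad)\ge0.$$

After division by $|(1,\nu)|$, we get $H\ge-\theta/2$ for large $K$.

Finally, keeping $z$ and $\nu$ fixed, change $A$ arbitrarily little so as to obtain maximal rank, and redefine $a=-A^t\nu$. As the change tends to zero, the unit vectors of the new space $L$ accumulate only in the old one. So $H\ge-\theta$ for a small enough change. □

## 3. Scales of Approximate Solutions and the Semistrong Condition

We first show that approximate solutions cannot be present at all distances between $r$ and $2r$ from a point, unless a degenerate jet is nearby. We then count the local solutions.

We need an elementary inequality, related to the Bernstein inequalities for algebraic functions (Ref. 13).

**Lemma 3.1.** Let $g_1,\dots,g_k$ be real semialgebraic functions on $\Pi\times[1,2]$, with $\Pi$ semialgebraic. There is a constant $C$ with the following property. For each $p\in\Pi$, there is $t\in(1,2)$ near which all $g_i(p,\cdot)$ are $C^2$ and at which

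$$|\dot g_i|\le C|g_i|,\qquad|\ddot g_i|\le C|\dot g_i|,\qquad i=1,\dots,k.$$

**Proof.** Let $g$ be one of the functions $g_i(p,\cdot)$ or $\dot g_i(p,\cdot)$, the latter being set to zero where it is undefined. There is an integer $\Delta$, independent of $p$ and $C$, such that:

- $g$ is $C^2$ off a set of at most $\Delta$ points;
- its graph lies in the zero set of a nonzero polynomial $\sum_lc_l(t)y^l$ of degree at most $\Delta$;
- off those points, the set where $|\dot g|>C|g|>0$ consists of at most $\Delta$ intervals.

The points where $g=0\ne\dot g$ are finite in number. It is therefore enough to show that the length of each such interval $I$ tends to zero as $C\to\infty$, uniformly in $p$.

The nonzero $c_l$ have at most $\Delta(\Delta+1)$ complex roots in all. Take an open subinterval of $I$, of length $|I|/(\Delta^2+\Delta+1)$, containing none of their real parts, and let $I'$ be its middle third. On $I'$, each nonzero $|c_l|$ varies by a factor of at most $2^\Delta$.

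Since $\sum_l c_lg^l=0$, at each point the largest of the numbers $|c_lg^l|$ is at most $\Delta$ times the second largest. Fix $t_0\in I'$. It follows that every value of $\log|g|$ on $I'$ is within $\log(\Delta4^\Delta)$ of one of the numbers

$$(l-l')^{-1}\log|c_{l'}(t_0)/c_l(t_0)|,\qquad l\ne l',\quad c_l,c_{l'}\not\equiv0.$$

But $\log|g|$ is monotone on $I'$, with derivative larger than $C$ in absolute value. Hence $C|I'|\le2(\Delta+1)^2\log(\Delta4^\Delta)$. □

Let $P=(P_0,P_1)$ be a polynomial mapping of degree at most two from $R^n$ to $R\times R^m$, let $B=P''$, and let $0<\delta\le1$.

**Definition 3.1.** The set $I(P,\delta)$ of *scales* consists of the norms of those $h\ne0$ for which there is a pair $(z,J)$, with a regular multiplier $\mu$, such that

$$|z-P_1(h)|\le\delta|h|^2,\qquad\|J-P'(h)\|\le\delta|h|,\qquad H\ge-\delta. \tag{8}$$

These sets form a semialgebraic family, indexed by $\delta$ and the coefficients of $P$. So there is $N_0=N_0(D,n)$ such that

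$$I(P,\delta)\text{ has at most } N_0 \text{ connected components, for all } P \text{ and } \delta. \tag{9}$$

**Proposition 3.1.** For each $\beta>0$, there are $\delta_0\in(0,1]$ and $c_0>0$ such that the following holds. Assume that $\|P'(0)\|\le\beta$, $\|B\|\le\beta$, $\delta\le\delta_0$, and $[r,2r]\subset I(P,\delta)$ for some $r\in(0,1]$. Then, for some $h$ with $|h|\le2r$, there is a degenerate jet within distance $c_0\sqrt\delta$ of $(P_1(h),P'(h),B)$.

**Proof.** All constants implied by $O(\cdot)$ depend only on $D$, $n$, and $\beta$. By Lemma 2.1(iii), it suffices to find a jet within $O(\sqrt\delta)$ of $(P_1(h),P'(h),B)$ that has $\kappa=O(\sqrt\delta)$ and a multiplier whose form is bounded below by $-O(\sqrt\delta)$.

*Step 1. A curve of approximate solutions.* For $t\in[1,2]$, choose $(h,z,J,\mu)$ as in Definition 3.1, with $|h|=rt$. We make this choice semialgebraic jointly in $(P,\delta,r,t)$. Apply Lemma 3.1 to the index of the stratum containing $z$ and to the coordinates of

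$$h,\qquad P_0(h),\qquad\mu,\qquad z-P_1(h),\qquad J-P'(h).$$

Near the resulting value of $t$, these functions are $C^2$ and $z$ stays in one stratum.

Since $|h|=rt$, we have $|dh/dt|\ge r$. Rescale $t$ linearly so that $h$ has unit speed at the chosen point, and let dots denote derivatives at that point in the new variable. Each of the above coordinates $g$ then satisfies

$$|\dot g|\le C|g|/r,\qquad|\ddot g|\le C|\dot g|/r. \tag{10}$$

Put $d=\dot h$, $\xi=\ddot h$, and $\alpha=a\cdot d$. From (8) and (10), we obtain

$$|d|=1,\qquad\xi=O(1/r),\qquad\dot\lambda=O(1/r),\qquad\dot\lambda_0=O(\lambda_0/r), \tag{11a}$$

$$\dot z=Ad+e,\quad\text{with } e=O(\delta r), \tag{11b}$$

$$\ddot z=B_1(d,d)+A\xi+O(\delta),\qquad\dot J=B(d,\cdot)+O(\delta). \tag{11c}$$

The first two derivatives of $P_0(h)$ are $\alpha+O(\delta r)$ and $B_0(d,d)+a\cdot\xi+O(\delta)$. Thus (10) also gives

$$B_0(d,d)+a\cdot\xi=O(\delta+|\alpha|/r). \tag{12}$$

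Since $\lambda\cdot\dot z=0$ and $\lambda_0a+A^t\lambda=0$,

$$\lambda_0\alpha=\lambda\cdot e=O(\delta r). \tag{13}$$

*Step 2. The second-order form along the curve.* Differentiating $J^t\mu=0$, we get

$$\mu\cdot B(d,w)+\dot\lambda_0\,a\cdot w+\dot\lambda\cdot Aw=O(\delta)|w|,\qquad w\in R^n.$$

As $\lambda$ remains normal to the stratum, $\dot\lambda\cdot\tau=-\lambda\cdot II_z(\dot z,\tau)$ for $\tau\in T_z$. We take first $w\in L$, for which $a\cdot w=0$. We then take $w=d$, and note that $\dot\lambda_0\alpha$ and $\dot\lambda\cdot e$ are $O(\delta)$ by (11) and (13). The results are

$$\mu\cdot B(d,w)-\lambda\cdot II_z(\dot z,Aw)=O(\delta)|w|,\qquad w\in L, \tag{14a}$$

$$\mu\cdot B(d,d)-\lambda\cdot II_z(\dot z,\dot z)=O(\delta). \tag{14b}$$

Suppose that $H(w,w)\le\sqrt\delta$ for some unit $w\in L$. Then $|H(w,w)|\le\sqrt\delta$ by (8), and $AR^n+T_z=R^m$ by regularity. By Lemma 2.1(ii), the jet $(z,J,B)$ has the required properties.

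We may therefore assume that $H(w,w)\ge\sqrt\delta|w|^2$ on $L$. For $w\in L$ and $s\in R$, put

$$Q(w,s)=\mu\cdot B(w+sd,w+sd)-\lambda\cdot II_z(Aw+s\dot z,Aw+s\dot z).$$

By (14), $Q(w,s)\ge\sqrt\delta|w|^2-O(\delta)(|w|^2+s^2)$. Also, $s^2\le2|w+sd|^2+2|w|^2$. So, if $\delta_0$ is small,

$$Q(w,s)\ge-O(\delta)\,|w+sd|^2. \tag{15}$$

It remains to replace $J$ by a nearby $\tilde J=(\tilde a,\tilde A)$ such that $\tilde Ad=\dot z$. We denote by $\tilde L$ and $\tilde H$ the corresponding objects (5).

*Step 3. The case $|\alpha|\le\sqrt\delta\,r$.* Define

$$\tilde a=a-\alpha d,\qquad\tilde Av=Av+(d\cdot v)\,e.$$

Then $\tilde J-J=O(\sqrt\delta)$ and $\tilde Jd=(0,\dot z)$. By (13), $\mu$ is a multiplier of $(z,\tilde J)$.

Write $v\in\tilde L$ as $w+sd$, with $d\cdot w=0$. Then $\tilde Av=Aw+s\dot z$. Hence $w\in L$ and $\tilde H(v,v)=Q(w,s)$, so that $\tilde H\ge-O(\delta)$. Finally, (6a), (11), and (12) give

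$$\kappa(z,\tilde J,B)=O(\delta+|\alpha|/r)=O(\sqrt\delta).$$

*Step 4. The case $|\alpha|>\sqrt\delta\,r$.* Here $e/\alpha=O(\sqrt\delta)$. By (13), $\lambda_0=O(\sqrt\delta)$, and so $|\lambda|\ge1/2$ if $\delta_0$ is small. Define

$$\tilde a=a,\qquad\tilde Av=Av+(a\cdot v)\,e/\alpha.$$

Since $a=O(1)$, we have $\tilde J-J=O(\sqrt\delta)$. Moreover, $\tilde Ad=\dot z$, and (13) gives $\tilde A^t\lambda=A^t\lambda+\lambda_0a=0$. Thus $(0,\lambda/|\lambda|)$ is a multiplier of $(z,\tilde J)$.

Write $v\in\tilde L$ as $w+sd$, now with $a\cdot w=0$. Again $\tilde Av=Aw+s\dot z$ and $w\in L$. By (15),

$$|\lambda|\,\tilde H(v,v)=Q(w,s)-\lambda_0B_0(v,v)\ge-O(\sqrt\delta)|v|^2.$$

By (12), $a\cdot\xi=O(1+|\alpha|/r)$. Therefore (6b) and (11) give

$$\kappa(z,\tilde J,B)\le O(\delta)+|a\cdot\xi|\,|e/\alpha|=O(\delta+|e/\alpha|+|e|/r)=O(\sqrt\delta).\qquad\square$$

**Theorem 3.1.** Let $D\subset R^m$ be closed and semialgebraic. There is an integer $N=N(D,n)$ such that, for every $C^2$-mapping $F^0$ and every feasible point $x^0$, the following statements are equivalent.

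(i) The semistrong condition holds at $x^0$.

(ii) For some $\rho,\epsilon>0$, the set $X_\rho(F)$ is finite for all $F\in\mathcal U(\rho,\epsilon)$.

(iii) For all small enough $\rho,\epsilon>0$, we have $\operatorname{card}X_\rho(F)\le N$ for all $F\in\mathcal U(\rho,\epsilon)$.

(iv) For some $\rho,\epsilon,\sigma>0$, we have $\kappa(jF(x))\ge\sigma$ for all $F\in\mathcal U(\rho,\epsilon)$ and $x\in X_\rho(F)$.

When they hold, there is $c>0$ such that, for small enough $\rho$ and $\epsilon$, all $F\in\mathcal U(\rho,\epsilon)$, and all $\eta\ge0$, the set

$$\bigcup\big\{X_\rho(\tilde F);\ \tilde F\in\mathcal U(\rho,\epsilon),\ \|\tilde F-F\|_{1,\rho}\le\eta\big\} \tag{16}$$

is covered by $N$ closed balls of radius $c\sqrt\eta$.

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 2.1(ii).

Assume (i). We prove the last assertion with $N=21^{nN_0}$; the case $\eta=0$ gives (iii). Let $\sigma_0>0$ be such that no degenerate jet lies within $\sigma_0$ of $j^0$. Let $\beta$ exceed the norms of the first two derivatives of $F^0$ at $x^0$, and fix $\delta\le\delta_0$ with $c_0\sqrt\delta\le\sigma_0/3$.

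For small enough $\rho\le1/2$ and $\epsilon$, the following holds for all $F,\tilde F\in\mathcal U(\rho,\epsilon)$ and all $x,\bar x$ within $\rho$ of $x^0$. First,

$$\|\tilde F''(x)-F''(\bar x)\|\le\delta/4. \tag{17}$$

Second, let $P$ be the second-order Taylor polynomial of $h\mapsto F(\bar x+h)$. Then $\|P'(0)\|$ and $\|P''\|$ are at most $\beta$, and $(P_1(h),P'(h),P'')$ is within $\sigma_0/3$ of $j^0$ for $|h|\le2\rho$. By Proposition 3.1,

$$I(P,\delta)\cap(0,2\rho]\text{ contains no interval } [r,2r]. \tag{18}$$

Let $X$ be a finite subset of (16) whose points are at mutual distances greater than $\sqrt{2\eta/\delta}$. Take distinct $\bar x,x\in X$, with $x\in X_\rho(\tilde F)$ as in (16), and put $h=x-\bar x$. By (17), applied to $F$ alone,

$$|\tilde G(x)-P_1(h)|\le\eta+\delta|h|^2/8<\delta|h|^2,$$

$$\|\tilde F'(x)-P'(h)\|\le\eta+\delta|h|/4<\delta|h|.$$

Proposition 2.2, applied to $\tilde F$ with a small $\theta$, together with (17), now shows that

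$$|x-\bar x|\in I(P,\delta)\cap(0,2\rho],\quad\text{for all } x\in X,\ x\ne\bar x. \tag{19}$$

By comparison of volumes, a subset of $R^n$ of diameter $\ell$ is covered by $21^n$ balls of radius $\ell/10$. If $\operatorname{card}X>N$, we can thus find sets $X=X_0\supset X_1\supset\dots\supset X_{N_0}$ with

$$\operatorname{card}X_{i+1}\ge21^{-n}\operatorname{card}X_i,\qquad\operatorname{diam}X_{i+1}\le\tfrac15\operatorname{diam}X_i.$$

The last set has at least two points. Choose $\bar x$ in it, and let $r_i>0$ be the largest distance from $\bar x$ to a point of $X_i$. Then

$$r_{i+1}\le\tfrac15\operatorname{diam}X_i<r_i/2.$$

By (9) and (19), two of the $N_0+1$ numbers $r_i$ lie in the same component of $I(P,\delta)$. This contradicts (18). Hence $\operatorname{card}X\le N$, and a set $X$ of largest cardinality provides the centers of the required balls.

We next deduce (iv) from (i), with the same $\rho$ and $\epsilon$. Since $X_\rho(F)$ is finite, each $x$ in it is a strict local solution. Proposition 2.1(i) and statement (iii) then imply $\kappa(jF(x))>0$.

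Suppose that $\kappa(jF(x))<\sigma_0/4$. The construction of $B^-$ in Lemma 2.1(iii) uses no multiplier, and it makes $\kappa$ vanish by a change of less than $\sigma_0/2$ in $F''(x)$. The first zero on the segment from $F''(x)$ to $B^-$ gives a degenerate jet within $\sigma_0$ of $j^0$, which is impossible. So (iv) holds.

Finally, if (i) fails, then (3) gives jets arbitrarily close to $j^0$ at which $\kappa$ is positive and arbitrarily small. Each is the jet at $x^0$ of a small quadratic perturbation of $F^0$, for which $x^0$ is a local solution. Thus (iv) fails. □

**Corollary 3.1.** Property (ii) depends only on $j^0$, and the jets for which it holds form a relatively open semialgebraic set. If $D$ is defined over the real algebraic numbers and $j^0$ has algebraic entries, property (ii) is decidable.

**Proof.** Definition 1.2 is an open condition expressed by a first-order formula. Apply Theorem 3.1 and quantifier elimination. □

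**Remark 3.1.** (i) In statement (iv), the growth constant is uniform, but the neighborhood on which the growth holds is not. In the characterization of tilt stability (Ref. 4), both are uniform.

(ii) The perturbations of Proposition 2.1 need not be smoother than $C^2$. Truncating the series (4) gives $C^\infty$-perturbations, small in the $C^2$-norm, with arbitrarily many local solutions. So the semistrong condition is necessary for a uniform bound in this class too.

## 4. Rank Vectors and the Semistrong Condition in Semidefinite Programming

Let $D=\{0\}^l\times S_+^{m_1}\times\dots\times S_+^{m_p}$, where $S^k_+$ is the cone of positive semidefinite symmetric matrices of order $k$. We use the trace scalar product and write $G=(G_0,G_1,\dots,G_p)$. In this section $A=(A_0,\dots,A_p)$ is the derivative of $G^0$ at $x^0$, and we assume that

$$G^0(x^0)=0,\qquad A\text{ is onto}, \tag{20a}$$

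$$\nabla f^0(x^0)=A^tY^0,\qquad Y^0_i\succeq0,\quad i=1,\dots,p. \tag{20b}$$

Any nondegenerate stationary point can be brought to this form by the usual reduction (Ref. 14). One replaces each block by its Schur complement with respect to the range of $G_i^0(x^0)$. Near $x^0$, this preserves the feasible set and takes small perturbations to small perturbations. Conversely, every small perturbation of the complement comes from one of the corresponding diagonal block. So properties (ii) and (iii) of Theorem 3.1, and hence the semistrong condition, are unchanged.

Let $H^0$ be the Hessian of $f^0-Y^0\cdot G^0$ at $x^0$. Put $K_i=\ker Y_i^0$ and $k_i=\dim K_i$; strict complementarity holds in block $i$ when $k_i=0$. For a family $V$ of subspaces $V_i\subset K_i$, let

$$E(V)=\{d;\ A_0d=0,\ \operatorname{range}(A_id)\subset V_i,\ i=1,\dots,p\},\qquad E=E(K).$$

The standard second-order sufficiency condition is

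$$H^0(d,d)>0,\quad\text{for all } d\in E\setminus\{0\}\text{ with } A_id\succeq0,\ i=1,\dots,p, \tag{21}$$

and the strong one (Ref. 2) is

$$H^0(d,d)>0,\quad\text{for all } d\in E\setminus\{0\}. \tag{22}$$

For a symmetric matrix $Z$, let $\iota(Z)$ be the larger of its numbers of positive and of negative eigenvalues.

**Definition 4.1.** An integer vector $r$, with $0\le r_i\le k_i$, is *pseudo-optimal* if $H^0$ is positive semidefinite on $E(V)$ for some $V$ with $\dim V_i=r_i$. It is *nondegenerate* if $H^0(d,d)>0$ for all $d\in E\setminus\{0\}$ such that $\iota(A_id)\le r_i$, $i=1,\dots,p$.

The *rank vector* of a feasible point $x$ is $(\operatorname{rank}G_i(x))_{i=1}^p$. Vectors are ordered componentwise.

**Theorem 4.1.** Under (20), the semistrong condition holds if and only if every pseudo-optimal vector is nondegenerate. In that case, there is $c>0$ such that, for small enough $\rho,\epsilon$ and all $F,\tilde F\in\mathcal U(\rho,\epsilon)$:

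(a) the rank vector of each $x\in X_\rho(F)$ is nondegenerate;

(b) if the rank vectors of $x\in X_\rho(F)$ and $\tilde x\in X_\rho(\tilde F)$ are both bounded above by the same nondegenerate vector, then $|x-\tilde x|\le c\|F-\tilde F\|_{1,\rho}$.

In particular, each rank vector carries at most one branch of local solutions, which is Lipschitz where it is defined. Distinct points of $X_\rho(F)$ have incomparable rank vectors.

**Proof.** Assume that every pseudo-optimal vector is nondegenerate. We prove (a) and (b) by contradiction, along sequences for which $\rho,\epsilon\to0$. We omit the index and pass to subsequences freely.

Since $G'(x)$ is onto, each $x\in X_\rho(F)$ has a unique Lagrange multiplier $Y$, with

$$\nabla f(x)=G'(x)^tY,\qquad Y_i\succeq0,\qquad Y_iG_i(x)=0,\quad i=1,\dots,p. \tag{23}$$

It is a smooth function of $F'(x)$, so $Y\to Y^0$.

For (a), we may suppose that the rank vector $r$ is constant and that the ranges of the $G_i(x)$ converge to subspaces $V_i$. By (23), $V_i\subset K_i$. The point $x$ minimizes $f$ locally on the manifold

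$$\{x';\ G_0(x')=0,\ \operatorname{range}G_i(x')\subset\operatorname{range}G_i(x),\ i=1,\dots,p\},$$

whose points near $x$ are feasible. So the Hessian of $f-Y\cdot G$ is positive semidefinite on its tangent space. By (20a), these tangent spaces converge to $E(V)$. Hence $r$ is pseudo-optimal, and therefore nondegenerate.

If (b) fails, there are a nondegenerate $r$ and pairs of solutions, with rank vectors at most $r$, such that $t=|\tilde x-x|>0$ and $\|\tilde F-F\|_{1,\rho}=o(t)$. Then $\tilde Y-Y=O(t)$. Let $d$ and $\dot Y$ be the limits of $(\tilde x-x)/t$ and $(\tilde Y-Y)/t$. We have $(\tilde G(\tilde x)-G(x))/t\to Ad$, so that $A_0d=0$, and (23) gives $H^0d=A^t\dot Y$. Dividing

$$\tilde Y_i\big(\tilde G_i(\tilde x)-G_i(x)\big)+(\tilde Y_i-Y_i)G_i(x)=0$$

by $t$, we get $Y^0_i\,(A_id)=0$. Hence $d\in E$.

A difference of two positive semidefinite matrices of rank at most $r_i$ satisfies $\iota\le r_i$, and this inequality passes to the limit. Thus $\iota(A_id)\le r_i$. But

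$$H^0(d,d)=\dot Y\cdot Ad=-\lim t^{-2}\big(\tilde Y\cdot G(x)+Y\cdot\tilde G(\tilde x)\big)\le0,$$

which contradicts the nondegeneracy of $r$. By (a) and (b), $X_\rho(F)$ is finite, so the semistrong condition holds by Theorem 3.1.

Conversely, let $r$ be pseudo-optimal, with a family $V^0$ as in Definition 4.1. Suppose that some unit $d^1\in E$ satisfies $\iota(A_id^1)\le r_i$ for all $i$ and $H^0(d^1,d^1)\le0$. On $K_i$, the quadratic form $A_id^1$ vanishes on a subspace of dimension $k_i-\iota(A_id^1)$, hence on one of dimension $k_i-r_i$. Let $V^1_i$ be the orthogonal complement of the latter in $K_i$.

For any $V$ with $\dim V_i=r_i$, let $\Pi_i$ and $\Pi_i'$ be the orthogonal projectors onto $V_i$ and $K_i\cap V_i^\perp$. For $t,\tau>0$, put

$$z=t(0,\Pi_1,\dots,\Pi_p),\qquad Y=Y^0+t\tau(0,\Pi_1',\dots,\Pi_p'),\qquad a=A^tY.$$

Let $M$ be the manifold of points of $D$ with block ranks $r$. Its tangent space $T_z$ consists of those $Z$ for which $Z_0=0$ and each form $Z_i$ vanishes on $V_i^\perp$.

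The matrix $Y_i$ is zero on $V_i$ and positive definite on $V_i^\perp$. So all pairs near $(z,-Y)$ in the normal bundle of $M$ are normal to the convex set $D$. By Lemma 2.2(i), $-Y$ is sharp, and $(1,-Y)/|(1,-Y)|$ is a multiplier.

Take $B=(F^0)''(x^0)$. The compression of $II_z(Z,Z)_i$ to $V_i^\perp$ is that of $2t^{-1}Z_i\Pi_iZ_i$. Hence the form (5), multiplied by $|(1,-Y)|\ge1$, equals

$$H^0(d,d)+O(t\tau)|d|^2+2\sum_{i=1}^p\Big(t^{-1}\,Y_i^0\cdot(Z_i\Pi_iZ_i)+\tau\,|\Pi_i'Z_i\Pi_i|^2\Big), \tag{24}$$

where $Z=Ad$. By (20a), its domain $L$ has constant dimension and depends continuously on $V$.

Fix $\theta>0$. For $V=V^0$, the terms of the sum in (24) are nonnegative, and their common zeros in $L$ form $E(V^0)$. By compactness, for a large $\tau_0$ and all small $t$, the least eigenvalue of (24) at $(V^0,\tau_0)$ is at least $-\theta$.

For $V=V^1$, we have $d^1\in L$ and $Y_i^0\,(A_id^1)=0$. So, for a small $\tau_1>0$ and all small $t$, the least eigenvalue at $(V^1,\tau_1)$ is at most $\theta$.

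Grassmannians being connected, we can join $(V^0,\tau_0)$ to $(V^1,\tau_1)$ by a path, independent of $t$, on which $\tau>0$. Somewhere on it, the least eigenvalue lies in $[-\theta,\theta]$. By Lemma 2.1(ii) and (iii), there is a degenerate jet within $2\theta$ of the corresponding $(z,J,B)$. As $t\to0$, this jet $(z,J,B)$ tends to $j^0$, uniformly on the path. Since $\theta$ is arbitrary, the semistrong condition fails. □

**Corollary 4.1.** Assume (20), (21), and that at most one $k_i$ is nonzero. Then the semistrong condition is equivalent to (22). Consequently, exactly one of the following holds:

(i) for small $\rho$ and $\epsilon$, each $F\in\mathcal U(\rho,\epsilon)$ has at most one point in $X_\rho(F)$;

(ii) every $\mathcal U(\rho,\epsilon)$ contains an $F$ for which $X_\rho(F)$ is infinite.

**Proof.** Under (22), all vectors are nondegenerate, and (i) follows from Theorem 4.1.

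Conversely, assume the semistrong condition, and let $k_i=0$ for $i>1$. We show by induction on $r_1$ that all vectors are nondegenerate. For $r_1=0$, this follows from (21). Let it hold for some $r_1<k_1$, and take $V_1$ of dimension $r_1+1$.

For $d\in E(V)\setminus\{0\}$, either $\iota(A_1d)\le r_1$, or $A_1d$ is positive or negative definite on $V_1$. In the first case, $H^0(d,d)>0$ by induction. In the second, this follows from (21), applied to $d$ or $-d$. Thus $(r_1+1,0,\dots,0)$ is pseudo-optimal, and hence nondegenerate by Theorem 4.1.

For $r_1=k_1$, we obtain (22). If the semistrong condition fails, Proposition 2.1 gives (ii). □

**Remark 4.1.** If all blocks have order one, the criterion of Theorem 4.1 says that $H^0$ is not both positive semidefinite and singular on any $E(V)$. This is equivalent to the condition of Ref. 6. Indeed, the spaces $E(V)$ are among the cones considered there.

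Conversely, let $H^0$ be nonnegative on one of those cones and vanish at some $d\ne0$ in it. Turn the inequalities active at $d$ into equalities, and drop the others. Then $d$ is a local minimum of the form on the resulting space $E(V)$. So the form is positive semidefinite and singular there.

## 5. Examples

**Example 5.1.** For a nonlinear program satisfying (20), the semistrong condition holds for an open dense set of Hessians $H^0$, by Remark 4.1. This is false already for one matrix block of order two. Consider

$$\min\ 2x_1^2-x_2^2-x_3^2-2\epsilon x_1,\qquad\text{s.t. }\begin{bmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{bmatrix}\succeq0.$$

For $\epsilon=0$, the origin satisfies (20) and (21), but $H^0$ is indefinite on $E=R^3$. For $\epsilon>0$, the solutions form the circle $x_1=\epsilon$, $x_2^2+x_3^2=\epsilon^2$.

Breaking the symmetry does not restore the semistrong condition. Every Hessian close to $H^0$ is indefinite and satisfies (21), so it falls under case (ii) of Corollary 4.1.

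**Example 5.2.** With two blocks of order $k$, the bound given by Theorem 4.1 is $k+1$, the largest number of pairwise incomparable vectors in $\{0,\dots,k\}^2$. This bound is attained. Minimize over $X_1,X_2\in S_+^k$ the function

$$\tfrac12|X_1|^2+\tfrac12|X_2|^2-\frac{(\operatorname{tr}X_1-\operatorname{tr}X_2)^2}{2k+1}+\epsilon\,(C_1\cdot X_1-C_2\cdot X_2),$$

where $C_1$ and $C_2$ are diagonal, with entries $b_i=4i-3-2k$ and $b_i+2$, respectively, for $i=1,\dots,k$.

Take first $\epsilon=0$. Since $|\operatorname{tr}Z|\le\sqrt{\iota(Z)}\,|Z|$, condition (21) holds at the origin, and every $r$ with $r_1+r_2\le k$ is nondegenerate. Testing on $(\Pi_1,-\Pi_2)$ shows that no other $r$ is pseudo-optimal. So the semistrong condition holds.

For $\epsilon>0$, we may take $\epsilon=1$ by homogeneity. With $u=\operatorname{tr}X_1-\operatorname{tr}X_2$, we have

$$-u^2/(2k+1)=\min_s\big[(2k+1)s^2/4-su\big].$$

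Minimizing first in $(X_1,X_2)$ gives $X_1=(sI-C_1)_+$, $X_2=(C_2-sI)_+$, and the value

$$\varphi(s)=\tfrac14(2k+1)s^2-\tfrac12\sum_i(s-b_i)_+^2-\tfrac12\sum_i(b_i+2-s)_+^2.$$

The derivative $\varphi'$ vanishes at $-2k$. It has slope $-1/2$ on the intervals $(b_i,b_i+2)$ and slope $1/2$ elsewhere. Hence $\varphi$ has local minima at $s_i=4i-2k$, $i=0,\dots,k$.

The objective is at least $\varphi(2u/(2k+1))$. At the point associated with $s_i$, we have $2u/(2k+1)=s_i$ and equality holds. These $k+1$ points are therefore local solutions, with rank vectors $(i,k-i)$.

**Example 5.3.** The exponent $1/2$ in Theorem 3.1 cannot be improved. Let $n=m=1$, $D=\{0\}$, $F^0(x)=(x,x^2)$, and $x^0=0$. There is no Lagrange multiplier. Every jet near $j^0$ has $B_1\ne0$, hence $\kappa>0$, so the semistrong condition holds. The constraints $x^2=\eta'$, $0\le\eta'\le\eta$, produce local solutions that fill the interval $[-\sqrt\eta,\sqrt\eta]$.

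**Example 5.4.** Theorem 3.1 fails for arbitrary closed sets. Let

$$D=\{0\}\cup\{\pm2^{-i};\ i\ge1\},\qquad F^0(x)=(x^2,x),\qquad x^0=0.$$

Every feasible point is a local solution. Consider a jet near $j^0$. If $z\ne0$, then $\kappa=\infty$. If $z=0$ and $a=0$, then $\kappa\ge B_0/2>0$. If $z=0$ and $a\ne0$, then $\kappa=0$ for every $B$, so the jet is not pseudo-optimal. Thus the semistrong condition holds, although $X_\rho(F^0)$ is infinite for every $\rho$.
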